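\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Fs}{F_{\mathrm{sdp}}}
\newcommand{\gh}{\widehat{g}}
\newcommand{\uh}{\widehat{u}}
\newcommand{\Sh}{\widehat{S}}
\newcommand{\muh}{\widehat{\mu}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\real}{Re}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}

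\begin{document}

\title{Rank three is necessary and sufficient for Burer--Monteiro denoising of modulo $1$ samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose we observe $n$ noisy mod 1 samples of a function and denoise them by Laplacian regularized least squares on the unit circle. Cucuringu and Tyagi relaxed this problem to a semidefinite program (SDP), which they solved by a Burer--Monteiro factorization of complex rank $p$. General theory asks for $p$ of order $\sqrt n$, but they found that $p=3$ worked well. We ask what the smallest safe rank is, and show that it is exactly three. For $p\ge3$, every second-order critical point solves the SDP, on every connected graph, for all data and all regularization parameters, whether or not the relaxation is tight. More strongly, at any feasible point the optimality gap is at most $5\sqrt n\,\eps_1+4n\,\eps_2$, where $\eps_1$ is the norm of the gradient and $\eps_2$ is the size of the negative curvature.

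Rank two is already enough to represent a solution of the SDP, but local search can then be trapped. On grids of dimension at least two, with Gaussian or Bernoulli-uniform noise of any fixed positive level and fixed regularization above an explicit constant, the rank two problem has, with high probability, exponentially many local minima whose optimality gap is of order $n$.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}
Self-reset analog-to-digital converters and radar interferometers record a signal only modulo a fixed period. Before such samples are unwrapped, it helps to denoise them. Cucuringu and Tyagi \cite{CT} proposed to place the samples on the unit circle and fit a circle-valued signal that is smooth on a proximity graph. The fit is a non-convex quadratically constrained quadratic program (QCQP). One of their approaches relaxes it to an SDP, and searches for the matrix variable in factored form, with $p$ complex columns.

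\paragraph{The choice of rank.}
The factored problem is again non-convex, and the general guarantees for it require $p>\sqrt{n+1}$. For the million-sample instances in \cite{CT}, this means about a thousand columns. The experiments there use three, and the authors note in passing that this was enough. We ask the following question.
\begin{quote}
\emph{What is the smallest $p$ for which every second-order critical point solves this SDP, and how does it depend on the graph, the noise and the regularization?}
\end{quote}
The usual explanation for success at small rank is that the noise is low, so that the SDP has a well-conditioned solution of rank one. Here the explanation is different. The data enter only through a linear term, and the quadratic term only attracts neighbours to each other. These two facts make $p=3$ sufficient with no assumption on the data.

\paragraph{Overview of approach and contributions.}
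We view the factored problem as placing a unit vector of $\R^2\times\R^{2p-2}$ at each vertex. The data act on the first two coordinates, and the others are free directions in which to escape.
\begin{enumerate}
\item We show that the SDP uses at most one free direction, so that it has a solution of rank at most two (Proposition \ref{prop:structure}).
\item Our main result is that four free directions, i.e., $p=3$, give a bound on the optimality gap that is linear in the gradient and the negative curvature (Theorem \ref{thm:main}). Its constants are absolute. In particular, the loss of order $1/p$ in the Grothendieck-type inequality of \cite{MMMO} is absent for this SDP.
\item We show that $p=2$ has exponentially many spurious local minima, on the graphs and under the random noise models of \cite{CT}, when $d\ge2$ and the regularization is not too small (Theorem \ref{thm:random}).
\item We extend the positive results to weighted graphs and to data in $\R^s$, for any $s$ (Theorem \ref{thm:sphere}).
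\end{enumerate}

\paragraph{Outline of paper.}
Section \ref{sec:setup} states the problem, and Section \ref{sec:hemi} describes the solution of the SDP. Section \ref{sec:arbitrary} treats $p\ge3$, Section \ref{sec:random} treats $p\le2$, and Section \ref{sec:sphere} treats sphere-valued samples. Earlier work is discussed in Section \ref{sec:related} and open questions in Section \ref{sec:conclusion}. The Appendix contains the construction behind Theorem \ref{thm:random} and an iteration count.

\section{Problem setup}\label{sec:setup}
Let $G=(V,E)$ be a connected graph with $n$ vertices, Laplacian $L$ and maximum degree $\Delta$. Given $z\in\C^n$ and $\lambda>0$, the denoising problem of \cite{CT} is
\begin{equation}\label{eq:qcqp}
\min_{g\in\C^n:\ |g_i|=1}\ \lambda g^*Lg-2\real(z^*g).
\end{equation}
Its semidefinite relaxation is
\begin{equation}\label{eq:sdp}
\Fs:=\min_{W\succeq0,\ W_{ii}=1}\tr(TW),\qquad
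T=\begin{pmatrix}\lambda L&-z\\-z^*&0\end{pmatrix}.
\end{equation}
Writing $W=\binom{Y}{v^*}\binom{Y}{v^*}^{*}$ gives the Burer--Monteiro problem \cite{BM} of rank $p$,
\begin{equation}\label{eq:bm}
\min\ F_p(Y,v):=\lambda\tr(Y^*LY)-2\real(z^*Yv),
\end{equation}
over matrices $Y\in\C^{n\times p}$ with unit rows and unit vectors $v\in\C^p$. For $p=1$ this is \eqref{eq:qcqp}, and for $p=n+1$ it has the value $\Fs$.

At a feasible point, let $\eps_1$ be the norm of the Riemannian gradient with respect to $Y$. Let $\eps_2\ge0$ be the smallest number such that the Riemannian Hessian with respect to $Y$ is at least $-\eps_2I$. Letting $v$ vary as well could only increase these numbers. Hence $\eps_1=\eps_2=0$ at every \emph{second-order critical point} of \eqref{eq:bm}, i.e., every point with zero gradient and positive semidefinite Hessian.

In the application, $G$ is a \emph{grid graph}: $V=\{1,\dots,m\}^d$, and $\{i,j\}\in E$ when $0<\|i-j\|_\infty\le k$. The data are $z_i=\exp(2\pi\iota y_i)$, where $y_i$ is a noisy version of $f_i\bmod1$ for some real samples $f_i$. Section \ref{sec:random} uses the two random models of \cite{CT}, in which the $y_i$ are independent.
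\begin{enumerate}
\item \textbf{Gaussian noise.} $y_i=(f_i+\eta_i)\bmod1$, with $\eta_i\sim\mathcal N(0,\sigma^2)$ and $\sigma>0$.
\item \textbf{Bernoulli-uniform noise.} With probability $p_0>0$, $y_i$ is uniform on $[0,1)$. Otherwise $y_i=f_i\bmod1$.
\end{enumerate}

\paragraph{Notation.}
We write $\iota=\sqrt{-1}$ and identify $\C$ with $\R^2$. Vectors are padded with zeros when a larger space is needed. Their inner product and norm are $x\cdot y$ and $|x|$. A \emph{field} $x=(x_i)_{i\in V}$ assigns a vector to each vertex, and $\ip xy=\sum_ix_i\cdot y_i$, $\|x\|^2=\ip xx$. A real $n\times n$ matrix acts on fields by $(Sx)_i=\sum_jS_{ij}x_j$. Products of a scalar field and a field are taken vertex by vertex. We write $j\sim i$ when $\{i,j\}\in E$.

\section{A hemisphere formulation of the semidefinite relaxation}\label{sec:hemi}
We first pass to real variables. Let $\calM_{s,q}$ be the set of fields $u$ whose values $u_i=(g_i,w_i)\in\R^s\times\R^q$ are unit vectors. For data $z_i\in\R^s$, put
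\begin{equation}\label{eq:F}
F(u)=\lambda\sum_{\{i,j\}\in E}|u_i-u_j|^2-2\sum_iz_i\cdot g_i .
\end{equation}
For unitary $U$, the isometry $(Y,v)\mapsto(YU^*,Uv)$ preserves $F_p$ and $W$, so we may take $v=e_1$. Then \eqref{eq:bm} becomes the minimization of $F$ on $\calM_{2,2p-2}$, with $u_i$ the $i$th row of $Y$ and $g=Yv$. A local minimizer on $\calM_{2,2p-2}$ is also one for \eqref{eq:bm}, because any $v$ near $e_1$ is mapped to $e_1$ by some $U$ near $I$.

Define
\begin{equation}\label{eq:S}
S(u)=\lambda L+\diag(\mu),\qquad
\mu_i=z_i\cdot g_i-\frac\lambda2\sum_{j\sim i}|u_i-u_j|^2 .
\end{equation}
The Euclidean gradient of $F$ is $2(\lambda Lu-z)$, and its component along $u_i$ is $-2\mu_i$. Therefore
\begin{equation}\label{eq:derivs}
\grad F(u)=2\,(S(u)u-z),\qquad \Hess F(u)[\nu,\nu]=2\ip{\nu}{S(u)\nu}
\end{equation}
for tangent fields $\nu$, i.e., those with $\nu_i\cdot u_i=0$ for all $i$.

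The next proposition says that one extra coordinate of constant sign is as good as any number of them. It is a discrete form of a dichotomy known for harmonic maps and Ginzburg--Landau energies \cite{SS,INSZ}.

\begin{proposition}\label{prop:structure}
There is a minimizer $\uh=(\gh,\rho)$ of $F$ on $\calM_{s,1}$ such that either $\rho\equiv0$, or $\rho_i>0$ for all $i$. Put $\Sh=S(\uh)=\lambda L+\diag(\muh)$ and $Q(x)=\ip{x}{\Sh x}$. Then the following hold.
\begin{enumerate}
\item $\Sh\gh=z$, $\Sh\rho=0$ and $\Sh\succeq0$.
\item For every $q$ and every $u=(g,w)\in\calM_{s,q}$,
\begin{equation}\label{eq:gap}
F(u)-F(\uh)=Q(g-\gh)+Q(w)\ \ge0 .
\end{equation}
If $\rho>0$ and $\xi_i:=(g_i-\gh_i,\,w_i)/\rho_i$, then
\begin{equation}\label{eq:ground}
F(u)-F(\uh)=\lambda\sum_{\{i,j\}\in E}\rho_i\rho_j\,|\xi_i-\xi_j|^2 .
\end{equation}
\item For $s=2$ we have $F(\uh)=\Fs$, and $\binom{\gh}{1}\binom{\gh}{1}^{*}+\binom{\rho}{0}\binom{\rho}{0}^{*}$ solves \eqref{eq:sdp}. It is the only solution if the $z_i$ span $\R^2$.
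\end{enumerate}
\end{proposition}

\begin{proof}
Replacing the last coordinate by its absolute value does not increase $F$, so some minimizer has $\rho\ge0$. Its gradient vanishes, which gives $\Sh\gh=z$ and $\Sh\rho=0$. The second equation reads
\begin{equation}\label{eq:rho}
(\lambda\deg(i)+\muh_i)\,\rho_i=\lambda\sum_{j\sim i}\rho_j ,
\end{equation}
so a zero of $\rho$ spreads to all of $V$. If $\rho\equiv0$, every field $(0,y)$ is tangent at $\uh$, and the second-order condition gives $\Sh\succeq0$. If $\rho>0$, then \eqref{eq:rho} gives, for any field $\xi$,
\[
Q(\rho\xi)=\lambda\sum_i\sum_{j\sim i}\rho_i\rho_j\,(|\xi_i|^2-\xi_i\cdot\xi_j)
=\lambda\sum_{\{i,j\}\in E}\rho_i\rho_j|\xi_i-\xi_j|^2 ,
\]
and again $\Sh\succeq0$. Since $|u_i|=1$ and $z=\Sh\gh$,
\[
F(u)=Q(u)-\sum_i\muh_i-2\ip{\Sh\gh}{g}=Q(g-\gh)+Q(w)-Q(\gh)-\sum_i\muh_i .
\]
Subtracting the same identity for $\uh$ proves part 2.

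Every feasible $W$ comes from some $u\in\calM_{2,2n}$, so only uniqueness remains. If $u$ is optimal, all coordinates of $g-\gh$ and $w$ lie in $\ker\Sh$. If this kernel is trivial, we are done. Otherwise, by the Perron--Frobenius theorem, it is spanned by a positive vector $\psi$. Write $g-\gh=\psi\alpha$, $w=\psi\beta$ and $\rho=\tau\psi$, with $\alpha,\beta,\tau$ constant. The constraint $|u_i|=1$ becomes $2\gh_i\cdot\alpha+\psi_i(|\alpha|^2+|\beta|^2-\tau^2)=0$. Applying $\Sh$ gives $z_i\cdot\alpha=0$ for all $i$. Hence $\alpha=0$ and $|\beta|=\tau$, so $u$ gives the stated matrix.
\end{proof}

\begin{remark}\label{rem:condat}
Condat \cite{Condat} and Beinert, Bresch and Steidl \cite{BBS} relax \eqref{eq:qcqp} with one small semidefinite constraint per edge. By a Schur complement, the largest value that their constraints allow for the surrogate of $g_i\cdot g_j$ is $g_i\cdot g_j+\sqrt{(1-|g_i|^2)(1-|g_j|^2)}$. Their problems thus amount to minimizing $F$ over the upper hemisphere. By Proposition \ref{prop:structure}, they are exactly as strong as \eqref{eq:sdp}.
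\end{remark}

\section{Analysis for arbitrary data}\label{sec:arbitrary}
This section bounds the optimality gap of \eqref{eq:bm} by local quantities. Nothing is assumed about how $z$ was generated.

\begin{theorem}\label{thm:main}
Let $G$ be a connected graph, $\lambda>0$, $z\in\C^n$ and $p\ge3$. Then every feasible point of \eqref{eq:bm} satisfies
\begin{equation}\label{eq:main}
F_p(Y,v)-\Fs\ \le\ 5\sqrt n\,\eps_1+4n\,\eps_2 .
\end{equation}
\end{theorem}

Together with Proposition \ref{prop:structure}, this gives the following.

\begin{corollary}\label{cor:benign}
For $p\ge3$, every second-order critical point of \eqref{eq:bm} solves \eqref{eq:sdp}. If the $z_i$ span $\R^2$, then all such points return the same estimate $Yv=\gh$, and this estimate solves \eqref{eq:qcqp} whenever \eqref{eq:qcqp} and \eqref{eq:sdp} have the same value.
\end{corollary}

We make three comments before the proof.
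\begin{enumerate}
\item Both terms in \eqref{eq:main} have the right order on every graph. Take $z_i=1$ for all $i$, so that $\Fs=-2n$. At $u_i\equiv\iota$ the gap is $2n$, with $\eps_1=2\sqrt n$ and $\eps_2=0$. At $u_i\equiv-1$ the gap is $4n$, with $\eps_1=0$ and $\eps_2=2$. So the constants $5$ and $4$ cannot be lowered below $1$ and $2$.
\item When $|z_i|\le1$, the bound implies that gradient and negative curvature steps, from any starting point, reach a gap of at most $\epsilon n$ in $O(n(1+\lambda\Delta)^2/\epsilon^2)$ steps. This is shown in Appendix \ref{app:steps}.
\item The idea of the proof is easiest to see when $\rho>0$. By \eqref{eq:ground}, the gap is then a Dirichlet energy of $\xi$ with no data term. Each $\xi_i$ is confined to its own sphere, but all these spheres contain the unit sphere of $\{0\}\times\R^q$. For $e\in\{0\}\times\R^q$, the conformal vector field $(1+|\xi|^2)e-2(e\cdot\xi)\xi$ is tangent to all of them. It gives very long directions where $\rho$ is small. We rescale it at each vertex, and use the gradient to cancel the resulting error. The rescaled directions also make sense when $\rho\equiv0$.
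\end{enumerate}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Padding $z$ and $\gh$ with zeros, we regard $\calM_{2,2p-2}$ as $\calM_{s,4}$ with $s=2p-4$. For use in Section \ref{sec:sphere}, we carry out the computation on $\calM_{s,q}$ for both $q=3$ and $q=4$.

Fix $u=(g,w)\in\calM_{s,q}$, write $S=S(u)$, and define
\[
Z_i=(g_i-\gh_i,\ w_i,\ \rho_i)\in\R^s\times\R^q\times\R,\qquad \zeta_i=|Z_i| .
\]
By \eqref{eq:gap}, $Q(\rho)=0$ and $|u_i|=|\uh_i|=1$, we have
\begin{equation}\label{eq:Z}
F(u)-F(\uh)=Q(Z),\qquad \zeta_i^2=2(1-g_i\cdot\gh_i)\le4,\qquad Z_i\cdot u_i=\tfrac12\zeta_i^2 .
\end{equation}
Write $Z_i=\zeta_iN_i$, where $N_i=(a_i,b_i,t_i)$ is a unit vector, chosen arbitrarily if $\zeta_i=0$. For two unit vectors $N=(a,b,t)$ and $N'=(a',b',t')$, we use the abbreviations
\[
x=|b|^2,\quad x'=|b'|^2,\quad B=b\cdot b',\quad c=N\cdot N',\quad \delta=|N-N'|,\quad \delta_b=|b-b'| ,
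\]
and define
\begin{equation}\label{eq:Psi}
\Psi(N,N')=-(q+x+x')+q\delta^2-3\delta_b^2+\delta^2\delta_b^2+2B(t-t')^2 .
\end{equation}
The first lemma introduces $q$ test directions, and expresses their total curvature through $\Sh$.

\begin{lemma}\label{lem:directions}
For each standard basis vector $e$ of $\R^q$, let
\[
\nu^e_i=\zeta_i\big[(0,e)-2(b_i\cdot e)(a_i,b_i)\big]\in\R^s\times\R^q .
\]
These fields are tangent at $u$, and $\sum_e\|\nu^e\|^2\le q\|Z\|^2$. Moreover, there is a field $A$ with $\|A\|\le10\|Z\|$ such that
\begin{equation}\label{eq:curv}
\sum_e\ip{\nu^e}{S\nu^e}=\sum_{i,j}\Sh_{ij}\,\zeta_i\zeta_j\,\Psi(N_i,N_j)+\ip{A}{Su-z}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:Z} and $w_i=\zeta_ib_i$, we have $\nu_i^e\cdot u_i=\zeta_i^2(b_i\cdot e)-2(b_i\cdot e)\,\zeta_i^2/2=0$. Expanding, with $N=N_i$ and $N'=N_j$,
\begin{equation}\label{eq:kernel}
\sum_e\nu_i^e\cdot\nu_j^e=\zeta_i\zeta_j\big[q-2x-2x'+4B(c-tt')\big].
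\end{equation}
For $i=j$ this equals $\zeta_i^2(q-4x_it_i^2)\le q\zeta_i^2$, where $x_i=|b_i|^2$. Now set
\[
A_i=\zeta_i\big[(2q+4x_i)N_i-(2+4t_i^2)(0,b_i,0)\big].
\]
Since $0\le2q-2+4x_i-4t_i^2\le6+4x_i$,
\[
|A_i|^2\le\zeta_i^2\big[(8+4x_i)^2(1-x_i)+(6+4x_i)^2x_i\big]=\zeta_i^2(64+36x_i)\le100\,\zeta_i^2 .
\]
By \eqref{eq:Z} again,
\begin{equation}\label{eq:Au}
A_i\cdot u_i=\zeta_i^2\big[q+2x_i-(2+4t_i^2)x_i\big]=\sum_e|\nu_i^e|^2 .
\end{equation}
Let $\kappa=\mu-\muh$, so that $S=\Sh+\diag(\kappa)$. Part 1 of Proposition \ref{prop:structure} gives $\Sh Z=\Sh u-z=(Su-z)-\kappa u$. With \eqref{eq:Au}, we obtain
\[
\sum_e\ip{\nu^e}{S\nu^e}=\sum_eQ(\nu^e)+\ip{A}{\kappa u}
=\sum_eQ(\nu^e)-\ip{A}{\Sh Z}+\ip{A}{Su-z}.
\]
As $\Sh$ is symmetric, in $\ip{A}{\Sh Z}=\sum_{i,j}\Sh_{ij}A_i\cdot Z_j$ we may replace $A_i\cdot Z_j$ by
\[
\tfrac12(A_i\cdot Z_j+A_j\cdot Z_i)=\zeta_i\zeta_j\big[(2q+2x+2x')c-(2+2t^2+2t'^2)B\big].
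\]
Subtracting this bracket from the one in \eqref{eq:kernel} leaves
\[
q-2qc-(x+x')-(1+2c)(x+x'-2B)+2B(t-t')^2 .
\]
This equals $\Psi(N,N')$, because $x+x'-2B=\delta_b^2$ and $c=1-\delta^2/2$.
\end{proof}

The matrix $\Sh$ is positive semidefinite and has nonpositive off-diagonal entries. The second lemma splits $\Psi$ so that both properties can be used.

\begin{lemma}\label{lem:twopoint}
Let $\varphi(N)=\sqrt{6-q+2x}$ and
\[
P(N,N')=\Psi(N,N')+2(q-3)\,N\cdot N'+\varphi(N)\varphi(N').
\]
Then $P(N,N)=0$ and $P(N,N')\ge\frac12\delta^4$ for all unit vectors $N,N'$.
\end{lemma}

\begin{proof}
Write $\varphi,\varphi'$ for the two values of $\varphi$. Then $\varphi\varphi'=6-q+x+x'-\frac12(\varphi-\varphi')^2$, and $2(q-3)c=2q-6-(q-3)\delta^2$. Adding these to \eqref{eq:Psi} gives
\[
P(N,N')=3(\delta^2-\delta_b^2)-\tfrac12(\varphi-\varphi')^2+\delta^2\delta_b^2+2B(t-t')^2 ,
\]
which vanishes for $N=N'$. In terms of $\tau=|(a,t)|\in[0,1]$ we have $\varphi=\sqrt{8-q-2\tau^2}\ge\sqrt2$, so $|d\varphi/d\tau|=2\tau/\varphi\le\sqrt2$. Hence
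\[
\tfrac12(\varphi-\varphi')^2\le(\tau-\tau')^2\le|(a,t)-(a',t')|^2=\delta^2-\delta_b^2 .
\]
Also $4B=|b+b'|^2-\delta_b^2\ge-\delta_b^2$ and $(t-t')^2\le\delta^2$. It follows that
\[
P(N,N')\ge2(\delta^2-\delta_b^2)+\tfrac12\delta^2\delta_b^2\ge\tfrac12\delta^4 ,
\]
where the last step uses $\delta^2\le4$.
\end{proof}

We now combine the two lemmas. Put $\varphi_i=\varphi(N_i)$. Since $P$ vanishes on the diagonal,
\[
\sum_{i,j}\Sh_{ij}\zeta_i\zeta_j\Psi(N_i,N_j)
=-2(q-3)Q(Z)-Q(\varphi\zeta)-2\lambda\sum_{\{i,j\}\in E}\zeta_i\zeta_jP(N_i,N_j).
\]
By \eqref{eq:derivs}, the left side of \eqref{eq:curv} is at least $-\frac q2\eps_2\|Z\|^2$, and $\|Su-z\|=\eps_1/2$. Therefore
\begin{equation}\label{eq:master}
2(q-3)Q(Z)+Q(\varphi\zeta)+\lambda\sum_{\{i,j\}\in E}\zeta_i\zeta_j|N_i-N_j|^4
\ \le\ 5\eps_1\|Z\|+\frac q2\,\eps_2\|Z\|^2 .
\end{equation}
All three terms on the left are nonnegative. For $q=4$ we keep the first, and use $Q(Z)=F(u)-\Fs$ and $\|Z\|\le2\sqrt n$ from \eqref{eq:Z}. This gives \eqref{eq:main}.
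\end{proof}

\section{Analysis for random noise models}\label{sec:random}
By Proposition \ref{prop:structure}, the minimum of $F_2$ already equals $\Fs$. We now show that Corollary \ref{cor:benign} nevertheless fails for $p=2$, and that it fails for typical data. Let $G$ be a grid graph, and let
\[
\ell(\omega)=\sum_{j\in\Z^d:\ \|j\|_\infty\le k}\big(1-\cos(\omega\cdot j)\big),\qquad
\ell_{\max}=\max_{\omega\in\R^d}\ell(\omega)
\]
be the symbol of its Laplacian and the maximum of that symbol.

\begin{theorem}\label{thm:random}
Fix $d\ge2$, $k\ge1$, $\lambda>1/\ell_{\max}$, and either Gaussian noise with $\sigma>0$ or Bernoulli-uniform noise with $p_0>0$. There are $c>0$ and $n_0$, depending only on these choices, such that for all $n=m^d\ge n_0$ and all samples $(f_i)$, the following hold with probability at least $1-e^{-cn}$.
\begin{enumerate}
\item For $p=1$, every feasible point has $F_1\ge\Fs+cn$.
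\item For $p=2$, the global minimum is $\Fs$, but there are at least $e^{cn}$ local minimizers, with pairwise different matrices $W$, at which $F_2\ge\Fs+cn$.
\end{enumerate}
\end{theorem}

For $d=2$ and $k=1$ we have $\ell(\omega)=9-(1+2\cos\omega_1)(1+2\cos\omega_2)$, so the condition is $\lambda>1/12$. This includes the settings $\sigma=0.1$, $\lambda\in\{0.1,1\}$ of the Burer--Monteiro experiments in \cite{CT}. However, our proof relies on rare noise patterns and gives a very small $c$. It makes no prediction at the sample sizes of those experiments.

\begin{proof}[Proof of Theorem \ref{thm:random}]
The idea is that rapidly rotating data on a thin ring push the solution out of the plane all along the ring. For $p=2$ the direction of escape is an angle, and this angle can wind around the ring.

Fix $\omega$ with $\lambda\ell(\omega)>1$ and $\omega_1\notin\pi\Z$, and put $\chi_i=\exp(\iota\,\omega\cdot i)$. Let $B(a,t)=\{i\in\Z^d:\|i-a\|_\infty\le t\}$. To a box $B(o,2R)\subset V$ we attach the square loop
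\[
\Gamma=\{o+(x_1,x_2,0,\dots,0):\ x_1,x_2\in\Z,\ \max(|x_1|,|x_2|)=R\},
\]
which has $8R$ vertices and is oriented counterclockwise. Let $\dist(i)$ be the $\ell_\infty$ distance from $i$ to $\Gamma$. Given $K$ and $\epsilon$, call the box \emph{good} if all its vertices satisfy
\[
|z_i-\chi_i|\le\epsilon\ \text{ when }\dist(i)\le K,\qquad
|z_i-1|\le\epsilon\ \text{ when }\dist(i)>K .
\]

\begin{proposition}\label{prop:rings}
There are integers $K,R$ and numbers $\epsilon,c_1>0$, depending only on $d,k,\lambda$, with the following property. Suppose that $|z_i|=1$ for all $i$, and that there are $J\ge1$ disjoint good boxes, with loops $\Gamma_1,\dots,\Gamma_J$.
\begin{enumerate}
\item $F\ge\Fs+c_1J$ everywhere on $\calM_{2,0}$.
\item For each $I\subset\{1,\dots,J\}$, $F$ has a local minimizer $(g,w)$ on $\calM_{2,2}$ with value at least $\Fs+c_1|I|$, such that $w$ winds once around $0$ along $\Gamma_l$ if $l\in I$, and zero times if $l\notin I$.
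\end{enumerate}
\end{proposition}

The proof is given in Appendix \ref{app:rings}. In both noise models, the law of $z_i$ dominates a fixed positive multiple of the uniform law on the circle, whatever $f_i$ is. So each box is good with probability at least a positive constant. There are $\lfloor m/(4R+1)\rfloor^d$ disjoint boxes, and they are good independently. By the Chernoff bound, for large $n$ we have $J\ge c'n$ with probability at least $1-e^{-c'n}$, for some $c'>0$.

Part 1 follows at once. For part 2, take the at least $2^{J-1}$ sets $I$ with $|I|\ge J/2$. The matrix $W$ determines $g$ and $ww^*$. It therefore determines $w$ up to a global phase, and hence the winding numbers. So different sets $I$ give different matrices.
\end{proof}

\begin{remark}
Lemma \ref{lem:helix} in the Appendix also holds for $d=1$. For $\lambda>1/4$, it gives data on a path for which the unique solution of \eqref{eq:sdp} has rank two. By Remark \ref{rem:condat}, the relaxation of \cite{Condat} is then not tight, although tightness on graphs without cycles was conjectured there.
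\end{remark}

\section{Analysis for sphere-valued samples and weighted graphs}\label{sec:sphere}
Directions and unit quaternions are denoised by the same model with $s=3$ and $s=4$ \cite{BBS}. Let us also allow a separate weight $\lambda_{ij}>0$ on each edge in \eqref{eq:F}, and arbitrary $z_i\in\R^s$. This covers unequal noise levels, and missing samples ($z_i=0$). Let $\Fs$ now denote the infimum of $F$ over all $\calM_{s,q}$, $q\ge0$.

\begin{theorem}\label{thm:sphere}
Let $G$ be a connected weighted graph, and let $z_i\in\R^s$ be arbitrary.
\begin{enumerate}
\item If $q\ge4$, then $F(u)-\Fs\le5\sqrt n\,\eps_1+4n\,\eps_2$ at every $u\in\calM_{s,q}$.
\item If $q\ge3$, then $F(u)=\Fs$ at every second-order critical point of $F$ on $\calM_{s,q}$.
\end{enumerate}
\end{theorem}

Theorem \ref{thm:random} shows that part 2 is false for $s=q=2$. So, counted in real dimensions, the threshold for mod 1 samples is five.

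\begin{proof}
The proofs of Proposition \ref{prop:structure} and of \eqref{eq:master} are unchanged when $\lambda$ is replaced by $\lambda_{ij}$ on each edge. Part 1 follows as before, after regarding $\calM_{s,q}$ as $\calM_{s+q-4,4}$.

It remains to treat $q=3$ with $\eps_1=\eps_2=0$. Let $C$ range over the connected components of the subgraph induced by $\{i:\zeta_i>0\}$. By \eqref{eq:master}, $Q(\varphi\zeta)=0$, and $N_i$ is constant on each $C$. So $\varphi$ has a constant value $\varphi_C>0$ there. No edge joins two components, and therefore
\[
0=Q(\varphi\zeta)=\sum_C\varphi_C^2\,Q(\zeta1_C),\qquad Q(Z)=\sum_CQ(\zeta1_C).
\]
Since $Q\ge0$, every term vanishes, and $F(u)-\Fs=Q(Z)=0$.
\end{proof}

\section{Related work}\label{sec:related}
We compare our results with earlier work on this denoising problem and on low rank factorizations, and then record where the ideas in the proofs come from.

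\subsection{Relaxations for denoising modulo samples}
The problems \eqref{eq:qcqp}--\eqref{eq:bm} are from \cite{CT}, whose theory concerns a different, trust-region relaxation. Fanuel and Tyagi \cite{FT} proved that \eqref{eq:sdp} is tight when $\lambda\Delta$ and the $\ell_\infty$ norm of the noise are both below absolute constants. Part 1 of Theorem \ref{thm:random} shows that this does not extend to random noise and fixed $\lambda>1/\ell_{\max}$. The edgewise relaxations of \cite{Condat,BBS} were discussed in Remark \ref{rem:condat}. None of these papers analyzes the landscape of \eqref{eq:bm}.

\subsection{Landscapes of Burer--Monteiro factorizations}
For almost every cost matrix, a rank of order $\sqrt n$ excludes spurious second-order critical points \cite{BVB}, and this order cannot be improved in general \cite{WW}. For an arbitrary real cost and rank $p$, Mei, Misiakiewicz, Montanari and Oliveira \cite{MMMO} bound the optimality gap by $\mathrm{Rg}/(p-1)+n\eps_2/2$, where $\mathrm{Rg}$ is the range of the SDP objective. At constant rank, this leaves a constant fraction of the range. Theorem \ref{thm:main} has the same form, with that term replaced by one that vanishes at critical points.

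Exact results at constant rank need structure. Rakoto Endor and Waldspurger \cite{REW} and McRae \cite{McRae} assume a solution of rank one whose dual certificate has a small condition number. McRae and Boumal \cite{MB} treat synchronization on general graphs, with noise that is small compared with the spectral gap. Wu \cite{Wu} bounds the required rank through the rank-width of the cost, which is unbounded on two-dimensional grids. Theorem \ref{thm:main} involves no such parameter, and in the regime of Theorem \ref{thm:random} there is no solution of rank one.

The closest result is that of Markdahl, Thunberg and Gon\c{c}alves \cite{MTG} on consensus over spheres (see also \cite[Theorem 1]{MB}). It is the case $z=0$ of part 2 of Theorem \ref{thm:sphere}. The preprint \cite{GL} also treats unit-diagonal SDPs whose cost has nonpositive off-diagonal entries. For such costs a constant configuration is optimal. A diagonal change of phases puts $T$ in that form only if all nonzero $z_i$ have the same phase, i.e., only if there is nothing to denoise. What is new here is the arbitrary linear term, whose optimum is not known in closed form, together with a uniform quantitative bound and the failure of rank two on typical data.

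\subsection{Harmonic maps and twisted states}
Escape into one extra coordinate of constant sign goes back to Sandier and Shafrir \cite{SS}. Ignat, Nguyen, Slastikov and Zarnescu \cite{INSZ} combine it with the ground state substitution used in \eqref{eq:ground}. These works concern global minimizers in the continuum. Summing the second variation over conformal fields is a classical argument for the instability of harmonic maps into spheres \cite{Leung}, and \cite{MTG} uses a discrete version. Lemmas \ref{lem:directions} and \ref{lem:twopoint} adapt it to a target sphere that changes from vertex to vertex. The local minima of Theorem \ref{thm:random} are relatives of twisted states on rings of oscillators \cite{WSG}. We obtain them by minimizing within winding classes, as Rubinstein and Sternberg \cite{RS} do for the Ginzburg--Landau energy.

\section{Concluding remarks and future work}\label{sec:conclusion}
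The rank $p=3$ used in \cite{CT} is the smallest one at which second-order critical points always solve the relaxation. It is safe for all data, while $p=2$ has many spurious local minima on typical large instances in dimension two or more. Several questions remain.
\begin{itemize}
\item Theorem \ref{thm:random} needs room for a ring, so it does not cover $d=1$. We have not determined whether $p=2$ suffices on one-dimensional grids for every $k$.
\item We do not estimate the basins of the spurious minima. It would be useful to know whether descent from a random start is trapped by them.
\item The step count in Appendix \ref{app:steps} grows linearly with $n$. The directions in Lemma \ref{lem:directions} are bounded at every vertex, which suggests that a count independent of $n$ may be possible.
\end{itemize}

\appendix

\section{Proof of Proposition \ref{prop:rings}}\label{app:rings}
Here $G$ is a grid graph, $|z_i|=1$ and $\Delta=(2k+1)^d-1$. The letters $c,C$ denote positive constants that depend only on $d,k,\lambda$ and the fixed $\omega$. They never depend on $R$. Since $\muh_i\le1$, equation \eqref{eq:rho} gives the Harnack inequality
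\begin{equation}\label{eq:harnack}
\rho_j\le(\Delta+1/\lambda)\,\rho_i\qquad\text{for }j\sim i .
\end{equation}

\subsection{Two local estimates}
Neither estimate depends on the data outside the box in question. The first says that nearly constant data hold a minimizer close to that constant. Put $\vartheta=\lambda\Delta/(1+\lambda\Delta)<1$.

\begin{lemma}\label{lem:flat}
Let $t\ge0$ be an integer, and suppose that $|z_i-1|\le\epsilon$ on $B(a,tk)\subset V$. If $u\in\calM_{2,q}$ minimizes $F$ among the fields in $\calM_{2,q}$ that agree with it outside $B(a,tk)$, then
\[
|u_a-1|^2\le4(2tk+1)^d(\vartheta^t+\epsilon).
\]
\end{lemma}

\begin{proof}
Let $B_l=B(a,lk)$ and $\Phi_l=\sum_{i\in B_l}|u_i-1|^2$. For $l<t$, replace $u$ by $1$ on $B_l$. The edge terms of $F$ increase by at most $\lambda\Delta(\Phi_{l+1}-\Phi_l)$. The data terms change by $2\sum_{B_l}z_i\cdot(u_i-1)\le-\Phi_l+4\epsilon|B_t|$. The total change is nonnegative, so
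\[
\Phi_l\le\vartheta\,\Phi_{l+1}+(1-\vartheta)\,4\epsilon|B_t| .
\]
Iterating, and using $\Phi_t\le4|B_t|$, gives the claim.
\end{proof}

The second says that rapidly rotating data push $\uh$ out of the plane.

\begin{lemma}\label{lem:helix}
There are an integer $K\ge2k$ and a number $c_0>0$, depending only on $d,k,\lambda,\omega$, such that if $B(a,K+k)\subset V$ and $|z_i-\chi_i|\le1/K$ on $B(a,K)$, then $\rho_a\ge c_0$.
\end{lemma}

\begin{proof}
Within this proof, $C$ does not depend on $K$. Let $r=1/(\lambda\ell(\omega))<1$, $u^\circ_i=(r\chi_i,\sqrt{1-r^2})$ and $y=\uh-u^\circ$. On $B=B(a,K)$ we have $\lambda Lu^\circ=\chi$, and so $|(\lambda Lu^\circ-z)_i|\le1/K$. Also
\[
F(u^\circ+y)=F(u^\circ)+\lambda\ip{y}{Ly}+2\ip{y}{\lambda Lu^\circ-z}.
\]
Setting $y$ to zero on $B$ cannot decrease $F$. Since $|y_i|\le2$ and at most $CK^{d-1}$ edges leave $B$, this gives
\[
\lambda\sum_{\{i,j\}\in E,\ i,j\in B}|y_i-y_j|^2\le CK^{d-1}+4|B|/K\le CK^{d-1}.
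\]
At least $K^d$ triples $i-e_1,i,i+e_1$ lie in $B$, and each edge belongs to at most two of them. So one triple has $|y_{i\pm e_1}-y_i|\le CK^{-1/2}$.

The three points $re^{\iota l\omega_1}$, $l\in\{-1,0,1\}$, are distinct, and the only circle through them has radius $r\ne1$. Hence the continuous function
\[
\gamma\mapsto\max_{l\in\{-1,0,1\}}\big|\,|re^{\iota l\omega_1}+\gamma|-1\,\big|
\]
has no zero in $\C$. It tends to infinity with $|\gamma|$, so it is at least some $c_2>0$. Let $\gamma$ be $\overline{\chi_i}$ times the planar part of $y_i$. Then $\gh_{i+le_1}$ is within $CK^{-1/2}$ of $\chi_i(re^{\iota l\omega_1}+\gamma)$. For $K$ large, one vertex $j$ of the triple therefore has $\rho_j^2\ge1-|\gh_j|\ge c_2/2$. Fix such a $K$. By \eqref{eq:harnack}, $\rho_a\ge(\Delta+1/\lambda)^{-K}\sqrt{c_2/2}$.
\end{proof}

\subsection{Small energy near a loop defines a winding number}
Take $K$ from Lemma \ref{lem:helix}, and assume $R\ge6K$ and $\epsilon\le1/K$. Let $\Gamma$ be the loop of a good box. Then $\rho\ge c_0$ on $\Gamma$. In particular $\rho>0$ everywhere, and \eqref{eq:ground} applies. By \eqref{eq:harnack}, $\rho\ge c$ on the tube $\{\dist\le2k\}$.

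For $u\in\calM_{2,2}$, write $\xi_i=(\alpha_i,\beta_i)\in\C\times\C$, so that $w=\rho\beta$. Let $\calE_\Gamma(u)$ be the part of the sum \eqref{eq:ground} that comes from edges with both ends in the tube.

\begin{lemma}\label{lem:winding}
There are $\eta,\epsilon_0>0$, independent of $R$, such that if $\epsilon\le\epsilon_0$ and $\calE_\Gamma(u)\le\eta$, then $|\beta_a|\ge\frac12$ and $|\beta_a-\beta_{a'}|\le\frac14$ for all consecutive vertices $a,a'$ of $\Gamma$.
\end{lemma}

\begin{proof}
Fix $a\in\Gamma$. Each $j\in B(a,2k)$ is joined to $a$ by at most two edges of the tube. So $|\xi_j-\xi_a|\le C\sqrt\eta$, which gives the second claim for small $\eta$. Also $|\xi_j|\le2/\rho_j\le C$. The constraint $|u_j|=1$ is equivalent to
\begin{equation}\label{eq:constraint}
2\,\gh_j\cdot\alpha_j+\rho_j(|\xi_j|^2-1)=0 .
\end{equation}
Hence the scalar field $h_j=2\,\gh_j\cdot\alpha_a+\rho_j(|\xi_a|^2-1)$, $j\in V$, satisfies $|h_j|\le C\sqrt\eta$ on $B(a,2k)$. By Proposition \ref{prop:structure}, $(\Sh h)_j=2z_j\cdot\alpha_a$. The entries of $\Sh$ are bounded by $C$, so $|z_j\cdot\alpha_a|\le C\sqrt\eta$ for $j=a$ and $j=a+e_1$. The angle between these two vectors $z_j$ is $\omega_1+O(\epsilon)$, and $\omega_1\notin\pi\Z$. For small $\epsilon_0$ we conclude that $|\alpha_a|\le C\sqrt\eta$. Now \eqref{eq:constraint} at $j=a$ gives $\big||\beta_a|^2-1\big|\le C\sqrt\eta$, and the first claim follows for small $\eta$.
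\end{proof}

On the compact set $\{\calE_\Gamma\le\eta\}$, the closed polygon $(\beta_a)_{a\in\Gamma}$ thus avoids $0$. Its winding number, which is also that of $w$, is a locally constant function of $u$ on this set. If the winding number is not zero, the polygon cannot stay in the open disc of radius $\frac12$ about one of its vertices. Its length is then at least $\frac12$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cost}
\calE_\Gamma(u)\ge\frac{\lambda c_0^2}{32R}.
\end{equation}
If instead $w\equiv0$, then Lemma \ref{lem:winding} forces $\calE_\Gamma(u)>\eta$. The tubes of different boxes are disjoint, so \eqref{eq:ground} proves part 1 of the proposition for any $c_1\le\eta$.

\subsection{Minimizing with prescribed winding numbers}
Fix $I$, and let $n_l=1$ for $l\in I$ and $n_l=0$ otherwise. Let $\calK$ be the compact set of all $u\in\calM_{2,2}$ such that, for every $l$, $\calE_{\Gamma_l}(u)\le\eta$ and the winding number along $\Gamma_l$ is $n_l$. We take $\epsilon=\min\{1/K,\epsilon_0,\vartheta^R\}$, and choose $R$ large below.

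For the loop $\Gamma=\Gamma_l$, with centre $o$, let $U=\{\dist\le R/2\}$. For $i\in U$, let $\theta_i$ be the polar angle of the first two coordinates of $i-o$. These coordinates form a vector of length at least $R/2$, so $|e^{\iota\theta_i}-e^{\iota\theta_j}|\le C/R$ on edges inside $U$. To \emph{reset} a field $u$ at $\Gamma$ means to replace it by the field $u'$ with
\[
u'_i=(\gh_i,\ \rho_ie^{\iota n_l\theta_i})\ \text{ for }i\in U,\qquad u'_i=u_i\ \text{ otherwise}.
\]
The tube has at most $CR$ edges, so $\calE_\Gamma(u')\le C/R\le\eta$ for large $R$. The winding number of $u'$ along $\Gamma$ is $n_l$, and the other boxes are not affected. So resetting any field at all the loops gives a point of $\calK$, and resetting maps $\calK$ into itself.

Let $u$ minimize $F$ on $\calK$. We claim that $\calE_\Gamma(u)<\eta$ for each loop $\Gamma$.

Consider a vertex $i$ with $K<\dist(i)\le R/2+k$, and put $t=\lfloor(\dist(i)-K)/(2k)\rfloor\le R$. The box $B(i,tk)$ lies in $\{K<\dist\le R\}$. There the data are within $\epsilon\le\vartheta^t$ of $1$, and $\calK$ imposes no constraint. So Lemma \ref{lem:flat} applies to both $u$ and $\uh$. It gives
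\begin{equation}\label{eq:decay}
\rho_i^2\,(1+|\xi_i|^2)=\rho_i^2+|u_i-\gh_i|^2\le Ce^{-c\dist(i)}
\qquad\text{whenever }\dist(i)\le R/2+k ,
\end{equation}
the case $\dist(i)\le K$ being trivial. In particular,
\[
\sum_{i\in U}\rho_i^2\le C\sum_{a\in\Gamma}\sum_{i\in\Z^d}e^{-c\|i-a\|_\infty}\le CR .
\]

Let $u'$ be $u$ reset at $\Gamma$, so that $F(u)\le F(u')$. In \eqref{eq:ground}, the two fields differ only on edges that meet $U$. Hence $\calE_\Gamma(u)$ is at most the contribution of these edges for $u'$. The edges inside $U$ contribute at most $CR^{-2}\sum_U\rho_i^2\le C/R$. By \eqref{eq:harnack} and \eqref{eq:decay}, an edge from $i\in U$ to $j\notin U$ contributes at most $C\rho_j^2(1+|\xi_j|^2)\le Ce^{-cR}$, and there are at most $CR^d$ such edges. Therefore
\[
\calE_\Gamma(u)\le C/R+CR^de^{-cR}<\eta ,
\]
once $R$ is a large enough constant. This proves the claim.

Since the winding numbers are locally constant, $\calK$ contains a neighbourhood of $u$ in $\calM_{2,2}$. Thus $u$ is a local minimizer of $F$. By \eqref{eq:ground} and \eqref{eq:cost}, $F(u)\ge\Fs+\lambda c_0^2|I|/(32R)$. Both parts of the proposition hold with $c_1=\min\{\eta,\lambda c_0^2/(32R)\}$. \qed

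\section{Number of steps of a second-order method}\label{app:steps}
The argument follows the step count in \cite{MMMO}. Let $p\ge3$, $|z_i|\le1$ and $\Lambda=1+2\lambda\Delta$, and keep $v=e_1$. Then $\|\lambda L\|\le\Lambda$ and $|(\lambda Lu-z)_i|\le\Lambda$. Along a unit speed geodesic we have $|u_i''|=|u_i'|^2$ and $|u_i'''|=|u_i'|^3$. Hence
\[
|F''|=|2\ip{u'}{\lambda Lu'}+2\ip{u''}{\lambda Lu-z}|\le4\Lambda,\qquad
|F'''|=|6\ip{u''}{\lambda Lu'}+2\ip{u'''}{\lambda Lu-z}|\le8\Lambda .
\]
A geodesic step of length $\eps_1/(4\Lambda)$ against the gradient lowers $F$ by at least $\eps_1^2/(8\Lambda)$. A step of length $\eps_2/(4\Lambda)$ along a lowest eigenvector of the Hessian, signed so that $F'\le0$, lowers $F$ by at least $\eps_2^3/(96\Lambda^2)$. Take the better of the two at each iteration.

Let $\gamma_t=(F-\Fs)/(n\Lambda)\le4$ be the normalized gap after $t$ steps. By Theorem \ref{thm:main}, either $\eps_1\ge\gamma_t\Lambda\sqrt n/10$ or $\eps_2\ge\gamma_t\Lambda/8$. In both cases $\gamma_{t+1}\le\gamma_t-c\gamma_t^3/n$, for an absolute constant $c>0$. While the gap is positive, this gives $\gamma_{t+1}^{-2}\ge\gamma_t^{-2}+2c/n$, and so $\gamma_t\le\sqrt{n/(2ct)}$. The gap is therefore at most $\epsilon n$ after $O(n\Lambda^2/\epsilon^2)$ steps.

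\end{document}
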